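\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Safe Approximation of DRO Constraints on $k$ Boxes]{Safe Approximation of Moment-Based Distributionally Robust Constraints on $k$ Positively Weighted Boxes: The Factor $\sqrt{k}$ and a Nearly Matching Lower Bound under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study distributionally robust constraints determined by a simple function, namely a nonnegative combination of the indicator functions of $k$ boxes in $\R^m$ around the nominal mean. Dienstbier, Liers and Rolfes treat such constraints by sampling a semiinfinite dual constraint on a grid whose size is exponential in $m$. We determine how much accuracy must be given up for polynomial running time when the ambiguity set restricts only the first two moments on $\R^m$. The worst-case expected weight of the missed boxes can be bounded from above, in polynomial time, within a factor $O(\sqrt k)$ in every dimension, and also within a factor $O(\min\{\sqrt m,\,m^{1/3}\log 2k\})$. If the boxes are the decisions and the admissible risk is at most a quarter of the smallest weight, we compute robust boxes whose weighted total edge length is within a factor $O(k^{1/4})$ of the optimum. Under the exponential time hypothesis (ETH), the factors $\sqrt k$ and $k^{1/4}$ are both optimal up to powers of $\log k$. The $O(\sqrt k)$ algorithm replaces the grid by at most $km$ sample points that move with the dual variable. The lower bounds come from a constraint system laid out on a projective plane.
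\end{abstract}

\maketitle

\section{Introduction}

This article is about the computational cost of distributionally robust optimization (DRO) with multivariate simple functions. Let $t\in\R^m$ be a random vector whose law $\P$ is only known to belong to an ambiguity set $\Pcal$. Given boxes $X_1,\dots,X_k\subseteq\R^m$, heights $x_1,\dots,x_k$ and a scalar $b$, the constraint of interest is
\begin{equation}\label{eq:dro}
 b\le\inf_{\P\in\Pcal}\E_\P\Big(\sum_{i=1}^k x_i\one_{X_i}(t)\Big).
\end{equation}
Either the heights or the boxes may be decision variables. A \emph{safe approximation} is a sufficient condition for \eqref{eq:dro}.

Our starting point is the work of Dienstbier, Liers and Rolfes \cite{DLR}. They dualize \eqref{eq:dro}, impose the semiinfinite dual constraint on a grid, and add a Lipschitz safety term. For the domain $[0,M]^m$ and width $\delta$, their mixed-integer semidefinite model has about $(M/\delta)^m$ sample points. They name the reduction of this size without loss of quality as a goal for further research. Behind this goal lies a question that does not depend on any particular formulation: \emph{how tight can a safe approximation be if it has to run in time polynomial in both $k$ and $m$?}

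We answer this question in terms of $k$, up to logarithmic factors and assuming ETH. We do so for nonnegative heights, boxes that contain the nominal mean in their interior, and ambiguity sets on $\R^m$ given by moment bounds. We write \eqref{eq:dro} as
\begin{equation}\label{eq:risk}
 W\coloneqq\sup_{\P\in\Pcal}\sum_{i=1}^k x_i\,\P(t\notin X_i)\le\beta,
 \qquad \beta\coloneqq\sum_{i=1}^k x_i-b,
\end{equation}
and call $W$ the \emph{risk}. Treating each box separately overestimates $W$ by a factor that can be of order $k$. Our results are as follows.

\begin{itemize}
\item The risk can be bounded from above in polynomial time within a factor
\[
 O\big(\min\{\sqrt k,\ \sqrt m,\ m^{1/3}\log 2k\}\big),
\]
also when the heights are decisions in a polytope (Theorem~\ref{thm:case1}). For fixed data and small risk, a single semidefinite program without binary variables attains the factor $30\sqrt{\min\{k,m\}}$ (Theorem~\ref{thm:sdp}).
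\item If the boxes are decisions and $\beta\le\frac14\min_i x_i$, robust boxes whose weighted total edge length is within a factor $O(k^{1/4})$ of the optimum can be found in polynomial time (Theorem~\ref{thm:case2}).
\item Under ETH, no polynomial-time method improves on $\sqrt k$ or $k^{1/4}$ by more than a fixed power of $\log k$ (Theorem~\ref{thm:hard}).
\end{itemize}

The model of \cite{DLR} also has a compact domain and confidence sets. These shrink $\Pcal$, so our solutions remain robust in their presence. The approximation factors do not carry over: with a box as domain, the factor $k^{1-\varepsilon}$ is NP-hard to achieve (Proposition~\ref{prop:support}). Negative heights are not treated here.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:setting} fixes the model. Section~\ref{sec:upper} develops the sampling scheme and the algorithms. Section~\ref{sec:lower} proves the lower bounds.

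\section{Literature Review}\label{sec:lit}

A general account of DRO is given in \cite{KSW}. Our ambiguity sets are those of Delage and Ye \cite{DY}. Exact tractable reformulations for these and related sets rely on convexity or concavity properties of the integrand \cite{DY,WKS}, which simple functions lack. For univariate indicator functions, \cite{DLRR} gives a convergent mixed-integer linear safe approximation. The multivariate model is due to \cite{DLR}.

For a single box, the risk is a generalized Chebyshev bound and can be computed by semidefinite programming; see \cite{BP,VBC,ZKR,HRKW}. Sums of many terms are harder, because one distribution has to serve all terms at once. Exact evaluation is NP-hard already for convex piecewise linear losses \cite{BDNT,HKWZ}. Tractable cases arise when only part of the covariance matrix is prescribed \cite{PNM}, and \cite{CCJP} gives approximations with instance-dependent error bounds. For \eqref{eq:risk} in arbitrary dimension, we know of no earlier polynomial-time guarantee of order $o(k)$ and no earlier lower bound that grows with $k$.

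Several ideas below come from complexity theory. Chan, Papailiopoulos and Rubinstein \cite{CPR} approximate sparse principal components by testing the columns of a matrix, and they obtain a cube-root factor by adding an eigenvector test. Lemma~\ref{lem:columns} and Proposition~\ref{prop:cube} adapt these two ideas to the inverse of the dual matrix. Dinur and Manurangsi \cite{DM} proved nearly optimal ETH lower bounds for binary constraint problems by placing random parts of a formula on a few large variables and analyzing their agreement. We follow this plan, with a different agreement argument. Our reduction must also write down the second moments of a distribution over solutions that it cannot find. For this we use secret sharing as in zero-knowledge proofs \cite{DFKNS}. Broadbent and Grilo \cite{BG} used the same principle for the consistency of quantum marginals.

\section{Problem Setting and Notation}\label{sec:setting}

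\subsection{Boxes and Moment Information}

We translate the nominal mean to the origin. Given a matrix $\Sigma\succ0$ and a set $\mathcal E\subseteq\R^m$ with $0\in\mathcal E$, let $\Pcal$ consist of all probability measures on $\R^m$ with
\[
 \E_\P(t)\in\mathcal E,\qquad \E_\P(tt^\top)\preceq\Sigma .
\]
In \cite{DY,DLR} the set $\mathcal E$ is an ellipsoid, and $\mathcal E=\{0\}$ models a known mean. All our results hold for every choice of $\mathcal E$.

Each box restricts a nonempty set $B_i\subseteq[m]$ of coordinates, possibly all of them:
\[
 X_i=\{t\in\R^m: x_{ij}^-\le t_j\le x_{ij}^+\text{ for all }j\in B_i\}.
\]
We assume $x_i\ge0$ and $x_{ij}^-<0<x_{ij}^+$. The second assumption is mild. A box that violates it is missed with probability at least $1/2$ under $\mathcal N(0,\Sigma)$, so counting such boxes as always missed changes $W$ by a factor of at most three.

All data are rational, and running times refer to their encoding length. We write $|\cdot|$ for the Euclidean norm and $x(V)=\sum_{i\in V}x_i$. As in \cite{DLR}, we distinguish two cases.

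\smallskip
\textbf{Case 1:} The boxes are fixed. We seek a pair $(x,\beta)$ with $W\le\beta$ in a polytope $C\subseteq\R^k_{\ge0}\times\R_{>0}$ given by linear inequalities. The equation $\beta=\sum_ix_i-b$ and a target value for a linear objective can be included in $C$.

\smallskip
\textbf{Case 2:} Positive heights and the sets $B_i$ are fixed, and the boundaries are decisions. For costs $c_{ij}>0$, we consider the $k$-box version of the bin creating problem of \cite{DLR}:
\begin{equation}\label{eq:bin}
 \inf_{x^-\le x^+}\ \sum_{i=1}^k\sum_{j\in B_i}c_{ij}(x_{ij}^+-x_{ij}^-)
 \quad\text{s.t.}\quad W\le\beta .
\end{equation}
Here we assume $0<\beta\le\frac14\min_ix_i$, so that no box can be abandoned. By the observation above, every feasible solution then has $x_{ij}^-<0<x_{ij}^+$.

\subsection{The Semiinfinite Dual Constraint}

For $I\subseteq[k]$, put
\[
 d_{ij}=\min\{-x_{ij}^-,x_{ij}^+\},\qquad
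 \|t\|_i=\max_{j\in B_i}\frac{|t_j|}{d_{ij}},\qquad
 \ell_I(t)=\sum_{i\in I:\ \|t\|_i\ge1}x_i ,
\]
and let $\ell=\ell_{[k]}$. For $y_0\ge0$ and $Y\succeq0$, consider the constraint
\begin{equation}\label{eq:sip}
 \ell(t)\le y_0+t^\top Yt\qquad\text{for all }t\in\R^m .
\end{equation}
The next lemma is a symmetrized form of the usual duality for moment problems.

\begin{lemma}\label{lem:dual}
Every solution of \eqref{eq:sip} satisfies $W\le y_0+\langle\Sigma,Y\rangle$, and some solution satisfies $y_0+\langle\Sigma,Y\rangle\le2W$. If $W\le\frac14\min_ix_i$, some solution satisfies $y_0=0$ and $\langle\Sigma,Y\rangle\le4W$.
\end{lemma}

\begin{proof}
If $t\notin X_i$, then $\|t\|_i>1$. Taking expectations gives the first claim.

For $G\succeq0$, let $\psi(G)$ be the supremum of $\sum_ix_i\P(\|t\|_i>1)$ over all laws with $\E(tt^\top)\preceq G$. This function is finite, concave and nondecreasing. If $\|t\|_i>1$, then $t$ or $-t$ lies outside $X_i$. Multiplying $t$ by an independent random sign therefore shows that $\psi(\Sigma)\le2W$.

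Since $\Sigma\succ0$, the function $\psi$ has a supergradient $Y\succeq0$ at $\Sigma$. With $y_0=\psi(\Sigma)-\langle\Sigma,Y\rangle$ we obtain
\[
 \sum_{i:\ \|t\|_i>1}x_i\le\psi(tt^\top)\le y_0+t^\top Yt .
\]
Taking $t=0$ gives $y_0\ge0$. Replacing $t$ by $st$ and letting $s\downarrow1$ gives \eqref{eq:sip}.

If $W\le\frac14\min_ix_i$, then $y_0\le\ell(t)/2$ whenever $\ell(t)>0$. Hence $(0,2Y)$ solves \eqref{eq:sip}.
\end{proof}

\section{Safe approximations without a grid}\label{sec:upper}

Throughout this section, $\nu=\min\{k,m\}$.

\subsection{Sample points that move with the dual variable}

We begin with $y_0=0$. Fix $I\subseteq[k]$ and $Y\succeq0$. We call the ray through $t$ \emph{clean} if $\ell_I(st)\le s^2\,t^\top Yt$ for all $s>0$. The left-hand side is a step function of $s$. It therefore suffices to check the points $t/\|t\|_i$ with $i\in I$ and $\|t\|_i>0$.

\begin{lemma}\label{lem:ray}
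If the ray through $t$ is clean, then for all $\tau>0$ and $V\subseteq I$,
\[
 \sum_{i\in I}x_i(\|t\|_i-\tau)_+\le\frac{t^\top Yt}{\tau}
 \qquad\text{and}\qquad
 \sum_{i\in V}x_i\|t\|_i\le2\sqrt{x(V)\,t^\top Yt}.
\]
\end{lemma}

\begin{proof}
The first sum equals $\int_\tau^\infty\ell_I(t/s)\,ds$, and the integrand is at most $t^\top Yt/s^2$. Thus the second sum is at most $\tau x(V)+t^\top Yt/\tau$. Take the infimum over $\tau$.
\end{proof}

The key step is a converse in which only $m$ rays are inspected.

\begin{lemma}\label{lem:columns}
Let $Z\succ0$ have columns $z_1,\dots,z_m$, and let $\theta>0$. Suppose that
\[
 \sum_{i\in V}x_i\|z_j\|_i\le\theta\sqrt{x(V)Z_{jj}}\qquad\text{for all }j\in[m],\ V\subseteq I .
\]
Then $\ell_I(t)\le\theta^2\sqrt\nu\;t^\top Z^{-1}t$ for all $t\in\R^m$.
\end{lemma}

\begin{proof}
Fix $t$ and let $V=\{i\in I:\|t\|_i\ge1\}$, so that $\ell_I(t)=x(V)$. Assign each $i\in V$ to one coordinate $j\in B_i$ with $|t_j|\ge d_{ij}$. This partitions $V$ into sets $V_1,\dots,V_m$, of which at most $\nu$ are nonempty. Define $w\in\R^m$ by
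\[
 w_j=\sign(t_j)\sum_{i\in V_j}\frac{x_i}{d_{ij}} .
\]
Then $w^\top t\ge x(V)$. The hypothesis, applied to $V$ and to $V_j$, gives
\begin{align*}
 |w^\top z_j|&\le\sum_{i\in V}x_i\|z_j\|_i\le\theta\sqrt{x(V)Z_{jj}},\\
 |w_j|Z_{jj}&\le\sum_{i\in V_j}x_i\|z_j\|_i\le\theta\sqrt{x(V_j)Z_{jj}} .
\end{align*}
Consequently,
\[
 w^\top Zw\le\sum_j|w_j|\,|w^\top z_j|
 \le\theta^2\sqrt{x(V)}\sum_j\sqrt{x(V_j)}\le\theta^2\sqrt\nu\,x(V).
\]
The claim follows from $x(V)^2\le(w^\top t)^2\le(w^\top Zw)(t^\top Z^{-1}t)$.
\end{proof}

\begin{theorem}\label{thm:sample}
Let $Y\succ0$, and let $z_1,\dots,z_m$ be the columns of $Y^{-1}$. Suppose that $\ell_I(t)\le t^\top Yt$ holds at the at most $km$ points $z_j/\|z_j\|_i$ with $i\in I$, $j\in[m]$ and $\|z_j\|_i>0$. Then
\[
 \ell_I(t)\le4\sqrt\nu\;t^\top Yt\qquad\text{for all }t\in\R^m .
\]
\end{theorem}

\begin{proof}
The rays through the $z_j$ are clean, and $z_j^\top Yz_j=(Y^{-1})_{jj}$. By Lemma~\ref{lem:ray}, we may apply Lemma~\ref{lem:columns} with $Z=Y^{-1}$ and $\theta=2$.
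\end{proof}

A \emph{$\kappa$-test} is a polynomial-time routine with the following behavior. Given the boxes, the heights, $I$ and $Y\succ0$, it either returns a rational $t$ with $\ell_I(t)>t^\top Yt$, or correctly reports that $\ell_I(t)\le\kappa\,t^\top Yt$ for all $t$. Theorem~\ref{thm:sample} provides a $4\sqrt\nu$-test. A few additional rays lower the exponent of $m$.

\begin{prop}\label{prop:cube}
There is an $8Hm^{1/3}$-test, where $H=1+\lceil\log_2(2k^2)\rceil$.
\end{prop}

\begin{proof}
Discard the boxes of height zero and group the other boxes of $I$ by the value of $\lfloor\log_{2k}x_i\rfloor$. Among the boxes counted by $\ell_I(t)$, those lying two or more levels below the highest one weigh together less than that highest box. Hence $\ell_I\le3\max_J\ell_J$, where $J$ runs over the groups.

Fix a group $J$ and let $Q(t)=\sum_{i\in J}x_i\|t\|_i^2\ge\ell_J(t)$. Suppose that the ray through $t$ is clean, and number $J$ by decreasing $\|t\|_i$. Then $\|t\|_i^2\le t^\top Yt/(x_1+\dots+x_i)$, and so
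\begin{equation}\label{eq:harmonic}
 Q(t)\le\Big(1+\ln\frac{x(J)}{x_1}\Big)t^\top Yt\le H\,t^\top Yt .
\end{equation}

We have $Q(t)=\max_{\omega\in\Omega}\sum_j\omega_jt_j^2$, where $\Omega$ is the convex hull of the vectors $\sum_{i\in J}x_id_{i,j(i)}^{-2}e_{j(i)}$ with $j(i)\in B_i$. Linear functions can be maximized over $\Omega$ box by box. We compute $\bar\omega\in\Omega$ such that
\[
 \sum_j\omega_j/\bar\omega_j\le2m\qquad\text{for all }\omega\in\Omega,
\]
where $j$ runs over $\bigcup_{i\in J}B_i$. To do so, start from a point of $\Omega$ that is positive on these coordinates. While some $\omega$ violates the inequality, replace $\bar\omega$ by $(1-\lambda)\bar\omega+\lambda\omega$ with $\lambda=1/(4m)$. Each step multiplies $\prod_j\bar\omega_j$ by at least $(1-\lambda m)(1+2\lambda m)=9/8$, so polynomially many steps suffice.

Now check the rays through the columns $z_j$ of $Z=Y^{-1}$, and check whether $\Diag(\bar\omega)\preceq HY$. If the latter fails, we find a rational $t$ with $Q(t)>H\,t^\top Yt$, and its ray is not clean by \eqref{eq:harmonic}. So any failed check yields a violating point.

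Suppose that all checks succeed, and let $\omega\in\Omega$. Write $\omega=\omega'+\omega''$, where $\omega''$ retains the at most $2m^{2/3}$ entries with $\omega_j>m^{1/3}\bar\omega_j$. Then $\Diag(\omega')\preceq Hm^{1/3}Y$. By \eqref{eq:harmonic}, we have $\sum_{j'}\omega_{j'}Z_{jj'}^2\le Q(z_j)\le HZ_{jj}$, and in particular $\omega_jZ_{jj}\le H$. Therefore
\[
 \big\|Z^{1/2}\Diag(\omega'')Z^{1/2}\big\|_F^2
 =\sum_{j,j'}\omega''_j\omega''_{j'}Z_{jj'}^2
 \le H\sum_j\omega''_jZ_{jj}\le2H^2m^{2/3}.
\]
Thus $\Diag(\omega)\preceq(1+\sqrt2)Hm^{1/3}Y$. The claim follows from $3(1+\sqrt2)<8$.
\end{proof}

From now on we use the better of the two tests and round its factor up to an integer
\begin{equation}\label{eq:kappa}
 \kappa=O\big(\min\{\sqrt k,\ \sqrt m,\ m^{1/3}\log2k\}\big).
\end{equation}
The next lemma restores the constant term $y_0$.

\begin{lemma}\label{lem:peel}
Given $y_0\ge0$ and $Y\succ0$, one can in polynomial time either find a rational $t$ that violates \eqref{eq:sip}, or certify that $\ell(t)\le32\kappa\,(y_0+t^\top Yt)$ for all $t$.
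\end{lemma}

\begin{proof}
Start with $I=[k]$ and apply the $\kappa$-test to $32Y$. Whenever it returns a point $t^{(h)}$, remove from $I$ all boxes with $\|t^{(h)}\|_i\ge1$, and repeat. After at most $k$ removals, $\ell_I(t)\le32\kappa\,t^\top Yt$ holds everywhere. Let $\chi$ be the total height removed. If $\chi\le16y_0$, the asserted bound follows.

Otherwise, let $t=2\sum_h\epsilon_ht^{(h)}$ with four-wise independent uniform signs $\epsilon_h$. Then
\[
 \E(t^\top Yt)=4\sum_h(t^{(h)})^\top Yt^{(h)}\le\chi/8 .
\]
Each removed box $i$ has a coordinate $j\in B_i$ with $\E t_j^2\ge4d_{ij}^2$. Since $\E t_j^4\le3(\E t_j^2)^2$, the Paley--Zygmund inequality gives $\P(|t_j|\ge d_{ij})\ge3/16$. Hence
\[
 \E\big(\ell(t)-t^\top Yt\big)\ge\chi/16>y_0 .
\]
The signs can be drawn from an explicit sample space of polynomial size \cite{ABI}. Enumerating it yields a violating point.
\end{proof}

\subsection{Polynomial-time approximations for DRO}

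The sample points depend nonlinearly on $Y$. Nevertheless, the hypothesis of Lemma~\ref{lem:columns} is convex in $Z=Y^{-1}$, and this leads to an explicit model.

\begin{theorem}\label{thm:sdp}
Fix the boxes, positive heights and $\beta>0$. Let $\mathcal D$ be the set of integer powers of two between $\frac12\sqrt{\min_ix_i}$ and $\sqrt{x([k])}$. Consider the following semidefinite representable system of polynomial size, in symmetric matrices $Y,Z$ and $\rho\in\R^m_{\ge0}$:
\begin{subequations}\label{eq:sdp}
\begin{align}
 &7\sqrt\nu\,\langle\Sigma,Y\rangle\le\beta,\qquad
 \begin{bmatrix}Y&\mathrm{Id}\\ \mathrm{Id}&Z\end{bmatrix}\succeq0,\\
 &\rho_j^2\le Z_{jj} &&\forall j\in[m],\\
 &\sum_{i=1}^kx_i\big(\|Ze_j\|_i-\rho_j/\sigma\big)_+\le\sigma\rho_j &&\forall j\in[m],\ \sigma\in\mathcal D .
\end{align}
\end{subequations}
If \eqref{eq:sdp} is feasible, then $W\le\beta$. Conversely, \eqref{eq:sdp} is feasible whenever $W\le\beta/(30\sqrt\nu)$ and $W\le\frac14\min_ix_i$.
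\end{theorem}

\begin{proof}
A solution has $Z\succ0$ and $Y\succeq Z^{-1}$. For $V\ne\emptyset$, choose $\sigma\in\mathcal D$ with $\sigma\le\sqrt{x(V)}\le2\sigma$. Then
\[
 \sum_{i\in V}x_i\|Ze_j\|_i\le\rho_j\big(\sigma+x(V)/\sigma\big)\le\tfrac52\sqrt{x(V)Z_{jj}} .
\]
Lemma~\ref{lem:columns} gives $\ell(t)\le7\sqrt\nu\,t^\top Yt$, and so $W\le\beta$.

For the converse, Lemma~\ref{lem:dual} provides $Y$ with $\ell(t)\le t^\top Yt$ and $7\sqrt\nu\langle\Sigma,Y\rangle<\beta$. After adding a small multiple of the identity, we may assume $Y\succ0$. Take $Z=Y^{-1}$ and $\rho_j=\sqrt{Z_{jj}}$, and apply Lemma~\ref{lem:ray} with $\tau=\rho_j/\sigma$.
\end{proof}

For decision variables and arbitrary risk levels we use the central-cut ellipsoid method \cite[Theorem~3.2.1]{GLS}, in the following form. Let a convex set $K$ lie in a known ball. Suppose that a polynomial-time routine either accepts a rational query point $z$ or returns a \emph{cut}, that is, a rational $c\ne0$ with $c^\top z'\le c^\top z$ for all $z'\in K$. Then the method either reaches an accepted point or encloses $K$ in an ellipsoid of prescribed volume. Its running time is polynomial in the dimension and in the encoding lengths of the ball and of this volume. An accepted point need not belong to $K$.

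In both applications, a violated explicit linear constraint gives a cut. A query with $Y\not\succ0$ gives a cut through a rational $t\ne0$ with $t^\top Yt\le0$.

\begin{theorem}\label{thm:case1}
Let $\kappa$ be as in \eqref{eq:kappa}. There is a polynomial-time algorithm for Case~1 that either returns $(x,\beta)\in C$ with $W\le\beta$, or correctly reports that $W>\beta/(128\kappa)$ for all $(x,\beta)\in C$. For fixed heights, one can compute in polynomial time a number $\widehat W$ with
\[
 W\le\widehat W\le256\kappa\,W .
\]
\end{theorem}

\begin{proof}
Let $K$ consist of all $(x,\beta,y_0,Y)$ with $(x,\beta)\in C$, $y_0\ge0$ and $Y\succeq0$ that satisfy \eqref{eq:sip} and
\[
 y_0+\langle\Sigma,Y\rangle\le\beta/(32\kappa).
\]
This set is convex and bounded. We parametrize $(x,\beta)$ within the affine hull of $C$. If a query passes the explicit checks, we apply Lemma~\ref{lem:peel}. A violating point gives a cut, because \eqref{eq:sip} is linear in $(x,y_0,Y)$ for fixed $t$. Otherwise we accept, and Lemma~\ref{lem:dual} gives $W\le\beta$.

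Suppose that some $(x^*,\beta^*)\in C$ has $W\le\beta^*/(128\kappa)$. By Lemma~\ref{lem:dual}, it has a solution $(y_0^*,Y^*)$ of \eqref{eq:sip} of value at most $\beta^*/(64\kappa)$. Changing the heights changes $\ell$ by at most $\sum_i|x_i-x_i^*|$. Hence $K$ contains all points with
\[
 (x,\beta)\in(1-\varepsilon)(x^*,\beta^*)+\varepsilon C,\quad
 y_0-y_0^*\in[\varepsilon',2\varepsilon'],\quad
 0\preceq Y-Y^*\preceq\varepsilon'\,\mathrm{Id} .
\]
Here $0<\varepsilon\ll\varepsilon'$ can be chosen of polynomial encoding length, because $\beta^*$ is at least the value of $\beta$ at some vertex of $C$. So $K$ has volume at least $2^{-\mathrm{poly}}$, and the method reaches an accepted point.

For fixed $x\ne0$, start with $\beta=128\kappa\,x([k])$ and halve $\beta$ until the algorithm returns no point. Let $\widehat W$ be the last successful value. A law with small mass on two opposite points outside a box shows that $W\ge2^{-\mathrm{poly}}$, so there are polynomially many steps.
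\end{proof}

\begin{theorem}\label{thm:case2}
If $0<\beta\le\frac14\min_ix_i$, one can compute in polynomial time a feasible solution of \eqref{eq:bin} whose cost is at most $4\lceil\sqrt{20\kappa}\,\rceil=O(k^{1/4})$ times the optimal value.
\end{theorem}

\begin{proof}
We regard the half-widths $d_{ij}$ in $\|\cdot\|_i$ as variables. For $\tau>0$, let $K_\tau$ consist of all $(d,Y)$ with $d>0$, $Y\succeq0$, $\sum c_{ij}d_{ij}\le\tau$, $\langle\Sigma,Y\rangle\le5\beta$ and
\begin{equation}\label{eq:convex}
 \Big(\sum_{i\in V}x_i\|t\|_i\Big)^2\le4x(V)\,t^\top Yt\qquad\text{for all }t\in\R^m,\ V\subseteq[k].
\end{equation}
The left-hand side is convex in $d$. Thus $K_\tau$ is convex, and it is bounded.

Suppose that \eqref{eq:bin} has a feasible solution of cost at most $\tau$. Its half-widths satisfy $\sum c_{ij}d_{ij}\le\tau/2$. By Lemmas~\ref{lem:dual} and~\ref{lem:ray}, they satisfy \eqref{eq:convex} for some $Y$ with $\langle\Sigma,Y\rangle\le4\beta$. Increasing $d$ and $Y$ preserves \eqref{eq:convex}, so $K_\tau$ has volume at least $2^{-\mathrm{poly}}$.

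At a query that passes the explicit checks, apply the $\kappa$-test to $4Y$. If it returns $t$, then $V=\{i:\|t\|_i\ge1\}$ has $x(V)>4t^\top Yt$. So \eqref{eq:convex} is violated for this $t$ and $V$, and a subgradient gives a cut. Otherwise we accept and output $x_{ij}^\pm=\pm\lambda d_{ij}$ with $\lambda=\lceil\sqrt{20\kappa}\,\rceil$. These boxes have risk at most $4\kappa\langle\Sigma,Y\rangle/\lambda^2\le\beta$ and cost at most $2\lambda\tau$.

Every feasible solution has $d_{ij}\ge\sqrt{\Sigma_{jj}}$, as the uniform law on $\pm\Sigma e_j/\sqrt{\Sigma_{jj}}$ shows. Chebyshev's inequality gives a feasible solution of cost $2^{\mathrm{poly}}$. So we may start below the optimal value and double $\tau$ polynomially many times. At the first success, $\tau$ is at most twice the optimal value.
\end{proof}

\section{Limits of polynomial-time safe approximations}\label{sec:lower}

The exponential time hypothesis (ETH) states that, for some $\varepsilon>0$, satisfiability of 3-CNF formulas in $n_0$ variables cannot be decided deterministically in time $O(2^{\varepsilon n_0})$. We use the following standard consequence of the sparsification lemma \cite{IPZ}, the quasilinear PCP theorem \cite{Dinur} and degree reduction \cite{PY}; see also \cite{DM}.

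\begin{quote}
Under ETH, there are integers $a\ge1$, $D\ge3$ and a rational $\gamma>0$ with the following property. Consider formulas with $n$ clauses of three literals, in which each variable occurs at most $D$ times. No deterministic algorithm with running time $2^{O(n/\log^an)}$ distinguishes satisfiable formulas from \emph{no-instances}, in which every assignment violates at least $\gamma n$ clauses.
\end{quote}

We fix such a formula with $n$ large. It will be turned into a matrix $\Sigma$ and $k$ boxes. If the formula is satisfiable, one distribution misses all boxes almost surely. For a no-instance, the risk is at most $\sqrt k\log^{O(1)}k$.

\subsection{A constraint system with known local distributions}

Consider the bipartite multigraph whose \emph{nodes} are the clauses and the variables, with one edge for each occurrence. It has at most $4n$ nodes and degree at most $D$. Each node $v$ takes a value $\xi_v\in\F_2^2$. For a variable, the first bit is its truth value. For a clause with value $(\zeta_1,\zeta_2)$, put $\zeta_3=1+\zeta_1+\zeta_2$.

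The edge $e=(v,v')$ for the $h$-th literal of a clause $v$ carries the equation $\phi_e(\xi_v,\xi_{v'})=0$, where $\phi_e$ is $\zeta_h$ times the negation of that literal. The three equations of a clause imply the clause. If the formula is satisfiable, all equations can be satisfied. Each $\phi_e$ is affine in either argument.

Let $S$ be the least odd integer with $S\ge\log_2n$. For each node $v$ and each $s\in[S]$ we introduce a new variable, the \emph{package} $(v,s)$. Its value consists of
\begin{itemize}
\item a \emph{share} $\xi_{v,s}\in\F_2^2$, and
\item for each edge $e$ at $v$, a \emph{mask} $r_{e,v,s}\in\F_2^S$ whose entries sum to zero.
\end{itemize}
For $e=(v,v')$ and $s,s'\in[S]$, the packages $(v,s)$ and $(v',s')$ are subject to the \emph{check}
\begin{equation}\label{eq:check}
 \phi_e(\xi_{v,s},\xi_{v',s'})=r_{e,v,s}(s')+r_{e,v',s'}(s).
\end{equation}
An assignment to a set $U$ of packages is \emph{valid} if it passes all checks within $U$. The set $U$ is \emph{incomplete} if it omits at least one package of every node.

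\begin{lemma}\label{lem:shares}
\begin{enumerate}
\item[(a)] For a no-instance, every assignment to all packages fails at least $\gamma n$ checks.
\item[(b)] Every incomplete set has a valid assignment.
\item[(c)] If the formula is satisfiable, there is a random valid assignment to all packages whose restriction to each incomplete set $U$ is uniform on the valid assignments of $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\xi_v=\sum_s\xi_{v,s}$. Since $S$ is odd and $\phi_e$ is affine in either argument, summing \eqref{eq:check} over $s$ and $s'$ gives $\phi_e(\xi_v,\xi_{v'})=0$. This proves (a).

Let $U$ be incomplete. Fix all shares and an edge $e=(v,v')$, and let $\Phi$ be the $S\times S$ matrix of left-hand sides in \eqref{eq:check}. Let $I,J\subsetneq[S]$ index the packages of $v$ and $v'$ in $U$. The masks for $e$ indexed by $I$ can be chosen freely. The checks then prescribe $|I|\le S-1$ entries of each mask indexed by $J$. So the number of valid choices of these masks is
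\begin{equation}\label{eq:count}
 2^{(|I|+|J|)(S-1)-|I||J|},
\end{equation}
whatever the shares are. This proves (b).

For (c), take a solution $(\xi_v)$ of all equations, and choose the shares uniformly subject to $\sum_s\xi_{v,s}=\xi_v$. The entries of $\Phi$ then sum to zero. A valid choice of all masks for $e$ is a matrix $G$ with zero row sums such that $G+\Phi$ has zero column sums. The rows of $G$ are the masks at $v$, and the columns of $G+\Phi$ are the masks at $v'$.

Each choice counted in \eqref{eq:count} determines $G$ outside the nonempty block $I^c\times J^c$, and it prescribes the row and column sums of that block. The totals of the prescribed row sums and column sums differ by the sum of all entries of $\Phi$, which is zero. So the block can be filled in.

Now choose $G$ uniformly from its affine space, independently for all edges. A projection of the uniform law on an affine space is uniform on the image. Hence, given the shares, the masks in $U$ are uniform on their valid choices. The shares in $U$ are uniform, and \eqref{eq:count} does not depend on them. This proves (c).
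\end{proof}

\subsection{Walks through random color classes}

The next lemma will carry the value of a package across a graph. A \emph{$p$-random} set contains each element independently with probability $p$.

\begin{lemma}\label{lem:walk}
For each $N\ge2$ there is an explicit integer $g=O(\log^4N)$ with the following property. Let $\Gamma$ be a graph on at most $N$ colored vertices, in which the neighbors of any vertex have distinct colors. Suppose that $\Gamma$ has a subgraph of average degree at least $8\Delta>0$. Then there is a set $\Acal$ of at least $\Delta$ vertices with distinct colors such that the following holds for all $u,u'\in\Acal$.

If $R_1,\dots,R_g$ are independent $p$-random sets of colors, then with probability at least $1-7g/(p\Delta)$ there is a walk $u,w_1,\dots,w_g,u'$ in $\Gamma$ in which each $w_h$ has its color in $R_h$.
\end{lemma}

\begin{proof}
We first pass to an expander by the usual cutting argument, cf.\ \cite{KVV}. There is a bipartite subgraph with $N'$ vertices and $e\ge2\Delta N'$ edges. Put $\varphi=1/(8\log_2N)$, and call the sum of the degrees in a vertex set its volume. Repeat the following two operations as long as possible:
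\begin{itemize}
\item delete a vertex of degree less than $\Delta$;
\item if a set has at most half the volume of its component, and fewer than $\varphi$ times its volume many edges leave it, delete these edges.
\end{itemize}
The first operation removes fewer than $\Delta N'\le e/2$ edges in total. For the second, charge $\varphi$ to every edge end in the set that is cut off. An edge end is charged at most $\log_2N^2$ times, so at most $2e\varphi\log_2N^2=e/2$ edges are removed. Hence a connected bipartite graph $\Gamma'$ remains, with minimum degree at least $\Delta$ and conductance at least $\varphi$. Let $\Acal$ be the neighborhood in $\Gamma'$ of one of its vertices.

Let $P$ be the transition matrix of the simple random walk on $\Gamma'$. Let $\varpi(w)$ be the degree of $w$ divided by the number of edges of $\Gamma'$, so that $\varpi(w)\ge N^{-2}$. By Cheeger's inequality \cite[Chapter~13]{LP} and bipartiteness, all eigenvalues of $P$ other than $\pm1$ have modulus at most $1-\varphi^2/2$. So there is an integer $\tau=O(\log^3N)$, depending only on $N$, such that for all $s\ge\tau$
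\begin{equation}\label{eq:mix}
 \tfrac12\varpi(w')\le P^s(w,w')\le\tfrac32\varpi(w')
\end{equation}
whenever $s$ has the parity of the distance between $w$ and $w'$. For the other parity, $P^s(w,w')=0$. Put $h_0=3+\lceil2\log_2N\rceil$ and $g=2h_0\tau-1$.

Fix $u,u'\in\Acal$, and let $\mathbb Q$ be the law of the walk from $u$ conditioned to be at $u'$ at time $g+1$. Prescribe a color at each time in a set $J\subseteq[g]$. We claim that the $\mathbb Q$-probability of meeting all prescriptions is at most
\begin{equation}\label{eq:bridge}
 2N^2\Delta^{-|J|}\ \text{ in general},\qquad 3\Delta^{-|J|}\ \text{ if }|J|<h_0 .
\end{equation}
An unconditioned step hits a given color with probability at most $1/\Delta$. Together with $P^{g+1}(u,u')\ge\varpi(u')/2$, this gives the first bound.

If $|J|<h_0$, there are consecutive elements $s<s'$ of $J\cup\{0,g+1\}$ with $s'-s\ge\tau$. Bound the transition from time $s$ to time $s'$ by \eqref{eq:mix}. By reversibility with respect to $\varpi$, the part after time $s'$ becomes a walk started at $u'$. The unconditioned walk therefore meets the prescriptions and ends at $u'$ with probability at most
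\[
 \Delta^{-|J\cap[1,s]|}\cdot\tfrac32\varpi(u')\cdot\Delta^{-|J\cap[s',g]|}.
\]
Dividing by $P^{g+1}(u,u')$ gives the second bound.

Let $\Xi$ be $p^{-g}$ times the $\mathbb Q$-measure of the walks whose colors lie in $R_1,\dots,R_g$. Then $\E\Xi=1$. Moreover, $\E\Xi^2=\E\,p^{-c}$, where $c$ counts the times in $[g]$ at which two independent $\mathbb Q$-walks have the same color. We bound $p^{-c}$ by $(1+1/p)^c$, expand this as a sum over sets $J$, and apply \eqref{eq:bridge} to the second walk. We may assume that $\theta\coloneqq g/(p\Delta)\le1/2$. Then
\[
 \E\Xi^2-1\le3\sum_{h\ge1}\theta^h+2N^2\sum_{h\ge h_0}\theta^h\le7\theta .
\]
Chebyshev's inequality gives $\P(\Xi=0)\le7\theta$.
\end{proof}

\subsection{Placing the packages on a projective plane}

Choose a prime $q$ with $n^{1/8}\le q\le2n^{1/8}$. The projective plane of order $q$ has $k=q^2+q+1$ points $i$ and $k$ lines $L$. Every line has $q+1$ points, every point lies on $q+1$ lines, and any two lines meet in exactly one point. Each point will become a box.

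\begin{lemma}\label{lem:design}
In time $2^{O(\sqrt n)}$ one can compute a positive integer $\Lambda\le q\log^{O(1)}n$ and a set $U_L$ of packages for every line $L$, such that the sets $U_i=\bigcup_{L\ni i}U_L$ have the following properties.
\begin{enumerate}
\item[(a)] Each $U_i$ is incomplete and has $O(n/\log^{a+1}n)$ elements.
\item[(b)] Suppose that the formula is a no-instance, and let $\alpha_i$ be a valid assignment of $U_i$ for every point $i$. Then every real vector $f$ indexed by the pairs $(L,\sigma)$, with $\sigma$ a valid assignment of $U_L$, satisfies
\[
 \sum_{i=1}^k\Big(\sum_{L\ni i}f(L,\alpha_i|_{U_L})\Big)^2\le\Lambda|f|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=k(q+1)$ and take $g$ from Lemma~\ref{lem:walk}. Put
\begin{gather*}
 \eta=S^{-a-2},\qquad p=\frac{\eta}{(g+1)(q+1)},\qquad F'=\lceil12nS\eta\rceil,\\
 F=\Big\lfloor\frac{\gamma n}{2DS^2}\Big\rfloor,\qquad
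 \delta=\frac{F}{4n},\qquad \Delta=\frac{9g}{p\delta}.
\end{gather*}
Then $\Delta\le q\log^{O(1)}n$. For every package $\pi$, draw independent $p$-random sets of lines $R_{\pi,0},\dots,R_{\pi,g}$. Put $\pi$ into $U_L$ if $L$ belongs to one of them. A given package lies in a given $U_i$ with probability at most $\eta$.

\smallskip
\emph{Patterns.} A \emph{pattern} is a partition of the points of every line into \emph{clusters}. There are at most $(q+1)^N\le2^{k^2}$ patterns. The graph of a pattern has the at most $N$ clusters as vertices, each colored by its line. Two distinct clusters are adjacent if they share a point. Since two lines meet only once, the neighbors of a cluster have distinct colors. We call the pattern \emph{dense} if its graph has a subgraph of average degree at least $8\Delta$.

For each dense pattern, fix a set $\Acal$ as in Lemma~\ref{lem:walk} and order it. The \emph{anchor} of a package $\pi$ is the first cluster of $\Acal$ whose line lies in $R_{\pi,0}$. It fails to exist with probability at most $(1-p)^\Delta\le1/(p\Delta)$.

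Consider a check between a clause package $\pi$ and a variable package $\pi'$. We call it \emph{linked} if both anchors exist and there is a walk from the anchor of $\pi$ to that of $\pi'$ whose $g$ inner vertices lie, in order, on lines of $R_{\pi,1},\dots,R_{\pi,g}$. By Lemma~\ref{lem:walk}, a check is unlinked with probability at most $(2+7g)/(p\Delta)\le\delta$.

\smallskip
\emph{Choice of the sets.} Split the edges between clauses and variables into $2D$ matchings. Fixing a matching and the pair $(s,s')$ splits the checks into $2DS^2$ families. Each family has at most $n$ checks, and they involve disjoint packages. Define
\begin{align*}
 \Psi={}&\#\{(i,v):U_i\text{ contains all packages of }v\}+\sum_i2^{|U_i|-F'}\\
 &+\sum_{\text{dense patterns}}\ \sum_{\text{families}}2^{\#\{\text{unlinked checks in the family}\}-F}.
\end{align*}
By independence,
\[
 \E\Psi\le4nk\,\eta^S+k\,e^{4nS\eta}\,2^{-F'}+2^{k^2}\,2DS^2\,e^{F/4}\,2^{-F}.
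\]
Since $k^2=O(\sqrt n)$, this is less than $1$ for large $n$.

We find an outcome with $\Psi<1$ by the method of conditional expectations, fixing the sets of one package at a time. Each of the $2^{O(\sqrt n)}$ summands of $\Psi$ is a product of independent factors that depend on at most two packages, hence on at most $2(g+1)k$ random bits. So the conditional expectations can be computed by enumeration in time $2^{O(\sqrt n)}$. The sets $\Acal$ can be found by exhaustive search within the same time.

For this outcome, (a) holds, and every dense pattern has fewer than $\gamma n$ unlinked checks.

\smallskip
\emph{Proof of (b).} Group the points $i$ of each line $L$ by the value of $\alpha_i|_{U_L}$. This defines a pattern in which each cluster on $L$ carries an assignment of $U_L$. Two adjacent clusters carry restrictions of one valid assignment $\alpha_i$.

Suppose that this pattern is dense. Give each package the value carried by its anchor, or any value if it has no anchor. Consider a linked check between $\pi$ and $\pi'$. The value of $\pi$ stays the same along the walk, up to its last inner vertex. That vertex is adjacent to the anchor of $\pi'$, so the check is passed. Thus fewer than $\gamma n$ checks fail, which contradicts Lemma~\ref{lem:shares}(a).

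Hence the pattern is not dense. Let $E$ be the incidence matrix of points and clusters. Then $E^\top E$ is the adjacency matrix of the graph plus a diagonal matrix with entries at most $q+1$. Every set $V$ of clusters therefore satisfies
\[
 |E\one_V|^2\le\Lambda_0|V|,\qquad \Lambda_0=q+1+8\Delta .
\]
Let $f'$ be a nonnegative vector indexed by the clusters, with entries $f'_1\ge f'_2\ge\dots$, followed by a zero. Decomposing it into level sets gives
\[
 |Ef'|\le\sum_h(f'_h-f'_{h+1})\sqrt{\Lambda_0h}
 \le\sqrt{\Lambda_0}\sum_h\frac{f'_h}{\sqrt h}
 \le\sqrt{\Lambda_0(1+\ln N)}\,|f'| .
\]
Since $E$ is nonnegative, the resulting bound also holds for signed $f'$. The left-hand side in (b) equals $|Ef'|^2$, where $f'$ is the subvector of $f$ that belongs to the clusters. So $\Lambda=\lceil\Lambda_0\rceil(1+\lceil\log_2N\rceil)$ is as required.
\end{proof}

\subsection{Lower bounds for both cases}

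\begin{theorem}\label{thm:hard}
Assume ETH. There is a constant $c$ such that no deterministic polynomial-time algorithm does either of the following on all instances with sufficiently large $k$:
\begin{enumerate}
\item[(a)] compute a number $\widehat W$ with $W\le\widehat W\le(\sqrt k/\log^ck)\,W$;
\item[(b)] compute a feasible solution of \eqref{eq:bin} whose cost is at most $k^{1/4}/\log^ck$ times the optimal value.
\end{enumerate}
The dimension $m$ is part of the input. The statement holds even for unit heights and pairwise disjoint sets $B_i$, with $\beta=1/4$ in (b).
\end{theorem}

\begin{proof}
Take the sets of Lemma~\ref{lem:design}. The coordinates of $t$ are the pairs $(i,\alpha)$, where $\alpha$ is a valid assignment of $U_i$. Let $B_i$ consist of the pairs with first entry $i$, and let all heights be one. A package has $O(\log n)$ bits, so $m=2^{O(n/\log^an)}$. Define a matrix $A$ by
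\[
 (Af)_{i,\alpha}=\sum_{L\ni i}f(L,\alpha|_{U_L}).
\]

Any two lines $L,L'$ pass through a common point, so $U_L\cup U_{L'}$ is incomplete. Let $M_{(L,\sigma),(L',\sigma')}$ be the fraction of its valid assignments that restrict to $\sigma$ and to $\sigma'$. By Lemma~\ref{lem:shares}(b), this is defined for every formula, and $\Tr M=k$. Both $A$ and $M$ can be written down in time $2^{O(n/\log^an)}$.

If the formula is satisfiable, draw the random assignment of Lemma~\ref{lem:shares}(c). Let $\alpha_i$ be its restriction to $U_i$. Let $f^*(L,\sigma)$ be one if its restriction to $U_L$ is $\sigma$, and zero otherwise. Then
\begin{equation}\label{eq:yes}
 \E\big(f^*(f^*)^\top\big)=M,\qquad (Af^*)_{i,\alpha_i}=q+1,\qquad (i,\alpha_i)\text{ is uniform on }B_i .
\end{equation}
In particular, we may reject the formula if $M$ is not positive semidefinite. Otherwise we put
\[
 \Sigma=AMA^\top+\mathrm{Id}/m\succ0 .
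\]

Now suppose that the formula is a no-instance, and let $\E(tt^\top)\preceq\Sigma$. Write $\Sigma=GG^\top$ with $G=[AM^{1/2},\ m^{-1/2}\,\mathrm{Id}]$. The vector $z=G^\top\Sigma^{-1}t$ satisfies $Gz=t$ and $\E(zz^\top)\preceq\mathrm{Id}$. Hence $t=Af+t'$ with $\E|f|^2\le\Tr M=k$ and $\E|t'|^2\le1$. We apply Lemma~\ref{lem:design}(b) to each outcome of $f$, with the assignments that maximize $|(Af)_{i,\alpha}|$. This gives
\begin{equation}\label{eq:no}
 \E\sum_{i=1}^k\max_{j\in B_i}t_j^2\le2\Lambda k+2\le4\Lambda k .
\end{equation}

\smallskip
(a) Let $x_{ij}^\pm=\pm q$. If the formula is satisfiable, the law of $\pm Af^*$ with an independent uniform sign belongs to $\Pcal$. By \eqref{eq:yes} it misses every box, so $W=k$. For a no-instance, \eqref{eq:no} gives $W\le4\Lambda k/q^2$. Since $\log n=\Theta(\log k)$, the ratio of these two values is
\[
 \frac{q^2}{4\Lambda}\ge\frac{\sqrt k}{\log^{O(1)}k}.
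\]

\smallskip
(b) Use the moment bound $\Sigma/(16\Lambda k)$, the budget $\beta=1/4$ and the costs $c_{ij}=1/|B_i|$. For a no-instance, \eqref{eq:no} shows that $x_{ij}^\pm=\pm1$ is feasible. Its cost is $2k$.

If the formula is satisfiable, put $s=(32\Lambda)^{-1/2}$. Let $t=\pm sAf^*$ with probability $2/k$, and $t=0$ otherwise. This law is admissible. For a feasible solution, let $\theta_i$ be the fraction of $j\in B_i$ with $x_{ij}^+-x_{ij}^-<2s(q+1)$. Such an interval omits one of the numbers $\pm s(q+1)$. By \eqref{eq:yes}, box $i$ is missed with probability at least $\theta_i/k$, so $\sum_i\theta_i\le k/4$. The cost is therefore at least $\frac32ks(q+1)$. This exceeds $2k$ by a factor of at least $k^{1/4}/\log^{O(1)}k$.

\smallskip
For large $c$, either algorithm would thus distinguish satisfiable formulas from no-instances in time $2^{O(n/\log^an)}$, contrary to ETH.
\end{proof}

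We close by showing why the guarantees are stated without support information.

\begin{prop}\label{prop:support}
Add the requirement $\P([-1,1]^m)=1$ to $\Pcal$. Then, for every fixed $\varepsilon>0$, it is NP-hard to approximate $W$ within a factor $k^{1-\varepsilon}$.
\end{prop}

\begin{proof}
Take a graph on $[k]$ with independence number $\alpha$, and use one coordinate for each vertex and each edge. Let $(Af)_i=f_i$ and $(Af)_{ii'}=f_i+f_{i'}$. Put $\Sigma=kAA^\top+\mathrm{Id}/(81km)$, $x_i=1$ and $X_i=\{t:-1\le t_i\le2/3\}$.

For a maximum independent set $V$, the uniform law on $\pm A\one_V$ shows that $W\ge\alpha/2$. Conversely, as in the previous proof, every admissible $t$ equals $Af+t'$ with $\E|t'|^2\le1/(81k)$. So $|t'|\le1/9$ except with probability at most $1/k$. On this event, two missed boxes $X_i,X_{i'}$ of adjacent vertices would give $t_{ii'}>4/3-3/9=1$, which is excluded. Hence $W\le\alpha+1$. The claim follows because $\alpha$ is NP-hard to approximate within $k^{1-\varepsilon}$ for every $\varepsilon>0$ \cite{Zuckerman}.
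\end{proof}

\section{Conclusion}

For nonnegative simple functions on boxes around the nominal mean, and for moment ambiguity on $\R^m$, the exponential grid can be replaced by polynomially many adaptive sample points. The price is a factor $O(\sqrt k)$ in the risk. In the bin creating problem with $\beta\le\frac14\min_ix_i$, it is a factor $O(k^{1/4})$ in the cost. Under ETH, both exponents are best possible. In particular, no model that can be built and solved in polynomial time avoids a loss of quality.

Our hard instances have a dimension that is superpolynomial in $k$. They therefore leave the best dependence on $m$ open, and we do not know whether the exponent $1/3$ in Proposition~\ref{prop:cube} can be lowered. The constants have not been optimized, and the practical behavior of model \eqref{eq:sdp} remains to be tested.

\end{document}
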